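# Limits of the Benign Carathéodory Landscape: Spurious Minima for Planar Arrays at Every Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busbib and Wiesel proved that when a Toeplitz covariance is parameterized by the amplitudes and frequencies of steering vectors, every stationary point of the population likelihood gives the true covariance. They proposed multidimensional arrays as the next case. We determine how far their theorem extends. First, among all finite arrays on an integer lattice of any dimension, it holds only for uniform linear arrays. Our main result shows that overparameterization cannot repair the failure. For every rectangular array with at least three rows and three columns, there is a well-conditioned true covariance whose likelihood has a spurious local minimum for arbitrarily many atoms. The excess loss is proportional to the number of sensors, and gradient descent converges to the wrong covariance from an open set of initializations. The size threshold is sharp, since arrays with two rows have no spurious local minima. The construction places the atoms at the isolated real points of a Harnack curve.

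## I. Introduction

The covariance of a stationary field measured by a sensor array depends only on the differences between sensor positions. It is Toeplitz for a uniform linear array and two-level Toeplitz for a rectangular array. For $P$ sensors, a natural estimator maximizes the Gaussian likelihood over the Carathéodory model

$$\hat C(a,\omega)=\sum_{k=1}^K a_k\,v(\omega_k)v(\omega_k)^H, \tag{1}$$

where $v$ is the steering vector and both the amplitudes $a_k$ and the frequencies $\omega_k$ are free.

For uniform linear arrays, Busbib and Wiesel [1] showed that this parameterization creates no stationary points, for any $K\ge P$. They deduced that gradient descent converges when the sample covariance is near the true one. They also observed that larger $K$ speeds up convergence, and they listed multidimensional arrays as future work. With finite samples, the likelihood can already be multimodal in the linear coordinates [2], [3]. We work mainly with exact data, where the parameterization is the only possible source of spurious points.

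One obstruction beyond the Toeplitz case is classical. A positive definite matrix with the right lag structure may have no decomposition (1) [4]. The arrays for which a decomposition always exists were classified on the line by Gabardo [5] and in the plane by Bakonyi and Nævdal [6]. Singular points of maps such as (1) are studied in [7]. These works concern representability. In all our examples the true covariance is representable, because it consists of point sources in white noise.

The closest landscape results concern sums of squares. Univariate problems have no spurious local minima [8], while other varieties can have them [9]. From [9] we borrow the device of fixing the parameters first and choosing the target afterwards. In that setting, enough overparameterization always removes the spurious minima [9, Corollary 2.5]. For optimization over measures, Chizat [10] proves global convergence of a particle method started from many well-spread atoms. That guarantee depends on the initialization and does not exclude local minima.

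Two other known ideas enter our construction. Duplicating a unit preserves a local minimum when a certain Hessian is definite, as Fukumizu and Amari showed for neural networks [11]. The polynomial we use defines a Harnack curve [12] and is the characteristic polynomial of a dimer model [13]. We prove the properties of it that we need.

Our contributions are the following.

- **Only uniform linear arrays are benign.** Every other finite array in $\mathbb Z^d$ has spurious stationary points for every $K\ge P$.
- **Local minima that survive overparameterization.** Every $n_1\times n_2$ array with $n_1,n_2\ge3$ has spurious local minima for all large $K$, with excess loss of order $P$ and bounded condition number. Arrays with two rows have none.
- **Consequences for estimation.** These minima attract gradient descent. For rectangles other than $3\times3$ we also prove that they persist with finite samples. They occur for some sparse linear arrays as well.

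### Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ for the frequency circle, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A *double zero* of a function is a point where the function and its gradient vanish. For $B\succ0$ and Hermitian $X,Y$, we use the inner product $\langle X,Y\rangle_B=\operatorname{tr}(B^{-1}XB^{-1}Y)$ and its norm $\|X\|_B$.

## II. Problem Formulation

### A. Arrays and Admissible Covariances

An array is a set $\Omega\subset\mathbb Z^d$ of $P$ sensors, and its set of lags is $D=\Omega-\Omega$. It is *uniform linear* if $\Omega=\{s_0+j\ell:0\le j<P\}$ for some $s_0,\ell\in\mathbb Z^d$. The $n_1\times n_2$ array is $\{0,\dots,n_1-1\}\times\{0,\dots,n_2-1\}$. The steering vector and the atom at $\omega\in\mathbb T^d$ are

$$v(\omega)=(e^{is\cdot\omega})_{s\in\Omega},\qquad A(\omega)=v(\omega)v(\omega)^H.$$

For planar arrays we write $\omega=(\varphi,\psi)$. A covariance is *admissible* if it equals $\sum_jb_jA(\nu_j)+\sigma^2I$ with $b_j\ge0$ and $\sigma^2>0$.

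Let $\mathcal H$ be the space of Hermitian matrices of the form $X_{ss'}=x_{s-s'}$. Let $\mathcal V$ be the space of real trigonometric polynomials $q(\omega)=\sum_{\ell\in D}q_\ell e^{i\ell\cdot\omega}$. Both have dimension $|D|$, and they are dual under the pairing

$$q[X]=\sum_{\ell\in D}q_\ell x_\ell,\qquad\text{for which}\quad q[A(\omega)]=q(\omega).$$

The atoms generate a closed convex cone $\mathcal M\subset\mathcal H$, and each element of $\mathcal M$ is a combination of at most $|D|$ atoms. By separation, $X\in\mathcal M$ is an interior point exactly when $q[X]>0$ for every nonzero $q\ge0$ in $\mathcal V$. The identity is the mean of the atoms, so it is interior. Hence the admissible covariances are exactly the interior of $\mathcal M$. For positive amplitudes this gives

$$\sum_ka_kA(\omega_k)\text{ is admissible}\iff\text{no nonzero }q\ge0\text{ in }\mathcal V\text{ vanishes at every }\omega_k. \tag{2}$$

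### B. The Objective and Its Stationary Points

For a sample covariance $S$, define

$$\mathrm{NLL}(X)=\operatorname{tr}(SX^{-1})+\log\det X,\qquad L(a,\omega)=\mathrm{NLL}(\hat C(a,\omega)).$$

As in [1], the domain of $L$ consists of the parameters with all $a_k>0$ and $\hat C\succ0$. Unless stated otherwise, we use the population setting $S=C$ with an admissible true covariance $C$.

The *residual polynomial* at $\hat C$ is

$$p(\omega)=v(\omega)^HEv(\omega),\qquad E=\hat C^{-1}(\hat C-S)\hat C^{-1}.$$

The derivative of the NLL in a direction $X\in\mathcal H$ is $\operatorname{tr}(EX)=p[X]$. Therefore $\partial_{a_k}L=p(\omega_k)$ and $\nabla_{\omega_k}L=a_k\nabla p(\omega_k)$. A point is stationary exactly when all its frequencies are double zeros of $p$. In the population setting,

$$p[X]=\langle\hat C-C,X\rangle_{\hat C}, \tag{3}$$

so $p\equiv0$ if and only if $\hat C=C$.

A stationary point is *spurious* if $\hat C\ne C$. For $K\ge|D|$ the model contains $C$, and the global minimum of $L$ is $\mathrm{NLL}(C)$. For any $K$, a spurious point with a repeated frequency is not a global minimizer. Indeed, $p[\hat C]=0$ and (3) give $p[C]<0$, so $p$ is negative somewhere. Merging the two repeated atoms and placing a small atom there lowers $L$.

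### C. Failure of the Grid Initialization

A simple example shows that the convergence theorem of [1] fails in the plane. Take an $n_1\times n_2$ array with $n_1,n_2\ge2$, and let $C$ have the spectral density

$$1+\tfrac12\sin((n_1-1)\varphi)\,\sin((n_2-1)\psi).$$

The planar version of the initialization in [1] puts amplitude $1/K$ at each point of a uniform grid. On the $(2n_1-2)\times(2n_2-2)$ grid this gives $\hat C=I$. Each of the four lags $(\pm(n_1-1),\pm(n_2-1))$ belongs to one ordered pair of sensors, so

$$p=-\tfrac12\sin((n_1-1)\varphi)\,\sin((n_2-1)\psi).$$

Both factors vanish on the grid. Gradient descent therefore never moves, although $K$ is close to $4P$ for large arrays.

## III. Only Uniform Linear Arrays Have a Benign Landscape

**Theorem 1.** *Let $\Omega\subset\mathbb Z^d$ be a finite array that is not uniform linear. Then there is an admissible $C$ such that $L$ has a spurious stationary point for every $K\ge P$.*

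Uniform linear arrays have no such points by [1, Theorem 1], so that theorem characterizes them.

*Proof.* Lemma 1 in Appendix A gives a nonzero $q\in\mathcal V$ with double zeros $\omega_1,\dots,\omega_P$ whose steering vectors are linearly independent. Put $\bar C=\sum_kA(\omega_k)\succ0$. Let $\mathcal R\subset\mathcal H$ be the range of the Jacobian of (1) at this point. The functional $q$ vanishes on $\mathcal R$, so $\mathcal R\ne\mathcal H$.

The admissible set is open, so it contains some $X\notin\mathcal R$. Write $X=Y+W$, where $Y\in\mathcal R$ and $W\ne0$ is orthogonal to $\mathcal R$ under $\langle\cdot,\cdot\rangle_{\bar C}$. Moving the parameters along a suitable line gives matrices $M_\varepsilon=\bar C-\varepsilon Y+O(\varepsilon^2)$ in $\mathcal M$. Set

$$C=\bar C+\varepsilon W=M_\varepsilon+\varepsilon\bigl(X+O(\varepsilon)\bigr).$$

For small $\varepsilon>0$, this is a point of $\mathcal M$ plus an interior point, so $C$ is admissible.

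By (3), the residual polynomial at $\bar C$ is the functional $-\varepsilon\langle W,\cdot\rangle_{\bar C}$, which vanishes on $\mathcal R$. The point is thus stationary, and $\bar C\ne C$. Splitting an atom into several atoms at the same frequency gives every $K>P$. ∎

These stationary points may be saddles, which a perturbed descent method could escape. We next ask when they can be local minima.

## IV. Spurious Local Minima at Every Overparameterization

**Theorem 2.** *There are absolute constants $c,\kappa>0$ with the following property. For all $n_1,n_2\ge3$, the $n_1\times n_2$ array has admissible covariances $C$ and $\bar C$, with eigenvalues in $[1/\kappa,\kappa]$, and an integer $r<3P$ such that:*

1. *For every $K\ge r$, the population objective for $C$ has a local minimum with covariance $\bar C$.*
2. *$\mathrm{NLL}(\bar C)-\mathrm{NLL}(C)\ge cP$ and $\|\bar C-C\|_F\ge c\|C\|_F$.*

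*If $n_1,n_2\ge10$, one can take $r=21\lceil n_1/4\rceil\lceil n_2/4\rceil$.*

The model has $3K$ parameters, so it can represent an open set of covariances only if $K\ge|D|/3$, which is asymptotically $4P/3$. Since $21/16<4/3$, the theorem covers every such $K$ once both sides of the array are large.

The proof rests on the following object. A *trap* is a polynomial $h\in\mathcal V$ together with a finite set $Z\subset\mathbb T^d$ such that

- (T1) every point of $Z$ is a double zero of $h$ with positive definite Hessian;
- (T2) no nonzero $q\ge0$ in $\mathcal V$ vanishes on $Z$.

By (T2), atoms on $Z$ give an interior point of $\mathcal M$. We can therefore choose a nearby true covariance that makes the residual polynomial a positive multiple of $h$. By (T1), moving or splitting the atoms slightly then cannot lower the loss.

*Proof of Theorem 2.* Lemma 3 in Appendix A gives a trap for the $b_1\times b_2$ array whenever $b_1,b_2\ge3$ and $(b_1,b_2)\ne(3,3)$. It has fewer than $3(b_1-1)(b_2-1)$ points, and it has $21$ points for the $4\times4$ array. The $3\times3$ array is treated in Appendix B. To obtain uniform constants for the other arrays, we interleave copies of a small one.

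*Step 1: reduction to a small base array.* If $n_i\le9$, put $N_i=1$ and $b_i=n_i$. Otherwise put $N_i=\lceil n_i/4\rceil$ and $b_i=4$. Let $N=N_1N_2$.

Each residue class modulo $N_i$ in $\{0,\dots,n_i-1\}$ has at most $b_i$ elements. At least a quarter of the classes have exactly $b_i$, because for $n_i\ge10$ their number is $n_i-3N_i\ge\max(1,N_i-3)\ge N_i/4$.

The base array $b_1\times b_2$ is one of finitely many, and it is not $3\times3$. Fix a trap $(h,Z)$ for it, and denote its atoms by $A_0$. It suffices to obtain constants that depend only on the base array.

For a base matrix $X$ with lag values $x_\ell$, let $X^\uparrow\in\mathcal H$ have the value $x_\ell$ at the lag $(N_1\ell_1,N_2\ell_2)$ and zero at all other lags. When the sensors are ordered by residue class, $X^\uparrow$ is block diagonal. Its $N$ blocks are principal submatrices of $X$, and at least $N/16$ of them equal $X$. Moreover,

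$$I^\uparrow=I,\qquad A_0(\xi)^\uparrow=\frac1N\sum_{(N_1\varphi,\,N_2\psi)=\xi}A(\varphi,\psi). \tag{4}$$

The lift therefore preserves admissibility and the semidefinite order.

*Step 2: choice of the covariances.* By (T2) and (2), the matrix $\bar C_0=\sum_{\xi\in Z}A_0(\xi)$ is admissible. Let its eigenvalues lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$. Put $\bar C=\bar C_0^\uparrow$, and define an inner product on base matrices by

$$\langle X,Y\rangle_*=N^{-1}\langle X^\uparrow,Y^\uparrow\rangle_{\bar C}.$$

The block structure gives

$$\frac{\|X\|_F}{4\lambda_+}\le\|X\|_*\le\frac{\|X\|_F}{\lambda_-}. \tag{5}$$

Let $\Gamma$ be the base matrix with $\langle\Gamma,X\rangle_*=h[X]$ for all $X$. By (5), both $\|\Gamma\|_*$ and $\|\Gamma\|_F$ lie between positive constants. Hence, for a constant $\varepsilon>0$, the matrix $C_0=\bar C_0-\varepsilon\Gamma$ is admissible and lies between $\frac45\bar C_0$ and $\frac65\bar C_0$. Set $C=C_0^\uparrow$. Then $C$ is admissible and

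$$\tfrac45\bar C\preceq C\preceq\tfrac65\bar C,\qquad\lambda_-I\preceq\bar C\preceq\lambda_+I. \tag{6}$$

*Step 3: local minimality.* At $\bar C$, the matrix $E$ is block diagonal, so $p(\varphi,\psi)$ depends only on $\xi=(N_1\varphi,N_2\psi)$. By (3) and (4),

$$p(\varphi,\psi)=p[A_0(\xi)^\uparrow]=\varepsilon N\langle\Gamma,A_0(\xi)\rangle_*=\varepsilon N\,h(\xi).$$

By (4), $\bar C$ is a positive combination of the atoms at the $r=N|Z|$ preimages of $Z$. Each preimage is a double zero of $p$ with positive definite Hessian. Split these atoms in any way into $K$ atoms. By Lemma 2 in Appendix A, the result is a local minimum. Finally, $N_i(b_i-1)<n_i$ gives $r<3P$.

*Step 4: the excess loss.* The eigenvalues $\mu_j$ of $\bar C^{-1}C$ lie in $[\frac45,\frac65]$, where $\mu-1-\log\mu\ge(\mu-1)^2/3$. Therefore

$$\mathrm{NLL}(\bar C)-\mathrm{NLL}(C)=\sum_j(\mu_j-1-\log\mu_j)\ge\tfrac13\|\bar C-C\|_{\bar C}^2=\tfrac13\varepsilon^2N\|\Gamma\|_*^2.$$

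Since $P\le81N$, this is at least a constant times $P$. The Frobenius bound follows from the last equality and (6). ∎

With $N=1$, Steps 2 and 3 apply to any array that has a trap, and Lemma 3 depends only on the set of lags. Spurious local minima for all large $K$ thus also occur for every sparse array that has the lags of one of these rectangles other than $3\times3$. They occur for the lattice points of every sufficiently large disc as well. For discs, the inscribed and circumscribed squares make the left side of condition (8) below tend to $2\sqrt2<3$.

The requirement of three rows cannot be lowered.

**Theorem 3.** *Consider the $n\times2$ array, with any $K$ and any sample covariance $S$. At every stationary point of $L$ with positive semidefinite Hessian, $p\equiv0$. In the population setting, every such point recovers $C$.*

The proof is in Appendix C. Theorems 1–3 and [1] settle all rectangular arrays in the population setting.

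| $\min(n_1,n_2)$ | Spurious stationary points | Spurious local minima |
|---|---|---|
| $1$ | none [1] | none [1] |
| $2$ | occur for every $K\ge P$ | none |
| $\ge3$ | occur for every $K\ge P$ | occur for every $K\ge r$ |

## V. Gradient Descent and Finite Samples

The algorithm of [1] writes each amplitude as the softplus of a free variable. Let $\theta$ collect the free variables and the frequencies, let $\mathcal L(\theta)$ be the objective, and let $g=\nabla\mathcal L(\theta)$. The update is $\theta\leftarrow\theta-\eta\Lambda g$, with a fixed positive diagonal matrix $\Lambda$. The step $\eta$ is the first of $1,\beta,\beta^2,\dots$ that lowers $\mathcal L$ by at least $\alpha\eta\,g^T\Lambda g$, where $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$.

**Theorem 4.** *Let $C$, $\bar C$ and $r$ be as constructed in Theorem 2.*

*(a) For every $K\ge r$, there is a nonempty open set of initializations from which the covariance iterates of this algorithm converge to $\bar C$.*

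*(b) Suppose the array is not $3\times3$. For every Hermitian $S$ close enough to $C$, there is a covariance $\bar C_S$ that is attained at a local minimum of $L$ for every $K\ge r$. Moreover, $\bar C_S\to\bar C$ as $S\to C$.*

*(c) For every sufficiently large integer $G$, the twelve-sensor linear array $\{j+Gk:0\le j\le3,\ 0\le k\le2\}$ has an admissible true covariance with spurious local minima for every $K\ge35$.*

The proof is in Appendix D. By (b), the bad true covariances contain an open set. The sample covariance converges to $C$, so the spurious minima are also present with probability tending to one as the number of samples grows. This is the opposite of the finite-sample conclusion in [1, Theorem 2].

## VI. Discussion and Future Work

The absence of spurious stationary points is a property of uniform linear arrays alone. The absence of spurious local minima extends to rectangles with two rows and to no wider rectangle, however many atoms are used. A global convergence guarantee for wider arrays must therefore rely on the initialization or on a nonlocal step, such as moving a redundant atom to a point where the residual polynomial is negative.

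We have not estimated the size of the basins in Theorem 4(a). In particular, we do not show that gradient descent fails from grids finer than the one in Section II-C. The constants in Theorem 2 were not optimized. It also remains open to classify all arrays whose spurious local minima disappear for large $K$.

## Appendix A. Auxiliary Lemmas

**Lemma 1.** *If $\Omega$ is not uniform linear, then some nonzero $q\in\mathcal V$ has double zeros whose steering vectors span $\mathbb C^P$.*

*Proof. Case 1: the sensors are not collinear.* Choose $\ell_1,\ell_2\in D$ that span a parallelogram of maximal area. By maximality, $j_1\ell_1+j_2\ell_2\in D$ implies $|j_1|,|j_2|\le1$. Group the sensors into classes modulo $\mathbb Z\ell_1+\mathbb Z\ell_2$. Each class is then a translate of $\{j_1\ell_1+j_2\ell_2:j\in J\}$ for some $J\subset\{0,1\}^2$.

The map $\omega\mapsto\xi=(\ell_1\cdot\omega,\ell_2\cdot\omega)$ is onto $\mathbb T^2$. Let $\Xi\subset\{0,\pi\}^2$, and suppose that $f=\sum_{s\in\Omega}f_se^{is\cdot\omega}$ vanishes on the preimage of $\Xi$. This preimage is invariant under the kernel of the map, and different classes give different characters of the kernel. Hence the part of $f$ supported on each class vanishes on the preimage separately.

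It follows that the steering vectors of the preimage span $\mathbb C^P$ if, for each class, the matrix $(e^{ij\cdot\xi})_{\xi\in\Xi,\,j\in J}$ has independent columns. These are submatrices of the $4\times4$ Hadamard matrix. In each case below, $q\in\mathcal V$ has double zeros on the preimage of $\Xi$.

- If both $\ell_1\pm\ell_2$ lie in $D$, take $q=\sin\xi_1\sin\xi_2$ and $\Xi=\{0,\pi\}^2$. The columns are orthogonal.
- If exactly one lies in $D$, we may assume it is $\ell_1-\ell_2$. Take $q=1+\cos\xi_1+\cos\xi_2+\cos(\xi_1-\xi_2)$ and $\Xi=\{0,\pi\}^2\setminus\{(0,0)\}$. Here $|J|\le3$. Every $3\times3$ submatrix of the Hadamard matrix is invertible, because the inverse of the full matrix has no zero entry.
- If neither lies in $D$, take $q=\cos\xi_1-\cos\xi_2$ and $\Xi=\{(0,0),(\pi,\pi)\}$. Here $J$ is a vertex or an edge of the square. An edge gives the columns $(1,1)^T$ and $(1,-1)^T$.

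*Case 2: the sensors are collinear.* This case reduces to Gabardo's classification [5], and we include a short argument. We may take $\Omega\subset\mathbb Z$ with smallest element $0$ and largest element $N$. Suppose that no $q$ as in the lemma exists.

Then every positive semidefinite $X\in\mathcal H$ lies in $\mathcal M$. Otherwise the segment from $I$ to $X$ meets the boundary of $\mathcal M$ at a positive definite matrix. By (2), the frequencies of that matrix are zeros, and hence double zeros, of a nonzero $q\ge0$. Their steering vectors span, which is a contradiction.

Next, every $X\in\mathcal M$ is a combination of $\operatorname{rank}X$ atoms. To see this, take one of its atoms and subtract the largest multiple that leaves a semidefinite matrix. The rank drops by one and the remainder is in $\mathcal M$, so we can repeat.

Let $\mathcal M_0$ be the cone generated by the $N$ atoms with $e^{iN\omega}=1$. Its elements annihilate the vector $e_0-e_N$. They therefore have rank at most $P-1$, and their decompositions use only these $N$ atoms. So $\mathcal M_0$ is a finite union of cones with at most $P-1$ generators, and $\dim\mathcal M_0\le P-1$.

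Let $B$ be the set of residues of $\Omega$ modulo $N$, so that $0\in B$ and $|B|=P-1$. Invertibility of the discrete Fourier transform gives $\dim\mathcal M_0=|B-B|$. Since $B\subset B-B$, we get $B-B=B$. Thus $B$ is a subgroup of $\mathbb Z_N$, and $\Omega$ is uniform linear. ∎

**Lemma 2.** *Let $\bar C\in\mathcal H$ be positive definite with $S\succeq\frac34\bar C$, and let $p$ be its residual polynomial. For all $X\in\mathcal H$ near $\bar C$,*

$$\mathrm{NLL}(X)\ge\mathrm{NLL}(\bar C)+p[X-\bar C]+\tfrac15\|X-\bar C\|_{\bar C}^2. \tag{7}$$

*If also $\bar C=\hat C(a,\omega)$ and each $\omega_k$ is a local minimizer of $p$ with value zero, then $(a,\omega)$ is a local minimum of $L$.*

*Proof.* As in [2], the second derivative of the NLL at $\bar C$ in a direction $\Delta$ is $\operatorname{tr}(Y(2B-I)Y)$, where $Y=\bar C^{-1/2}\Delta\bar C^{-1/2}$ and $B=\bar C^{-1/2}S\bar C^{-1/2}$. This is at least $\frac12\|\Delta\|_{\bar C}^2$, so Taylor's theorem gives (7). For nearby parameters $(a',\omega')$ with covariance $X$, we have $p[X-\bar C]=\sum_ka_k'p(\omega_k')\ge0$. ∎

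**Lemma 3.** *Let $m_i\le m_i'$ be positive integers. Suppose that $D\subset\mathbb Z^2$ contains all lattice points of $[-m_1,m_1]\times[-m_2,m_2]$ and is contained in $[-m_1',m_1']\times[-m_2',m_2']$. If*

$$\frac{m_1'+1}{m_1}+\frac{m_2'+1}{m_2}<3, \tag{8}$$

*then there is a trap with $|Z|=3m_1m_2-m_1-m_2$.*

For a $b_1\times b_2$ array, take $m_i=m_i'=b_i-1$. Then (8) becomes $1/m_1+1/m_2<1$.

*Proof.* Define

$$H(x,y)=\prod_{\zeta^{2m_2}=x}\ \prod_{\eta^{2m_1}=y}(1-\zeta-\eta-\zeta\eta).$$

By symmetry in the roots, $H$ is a real polynomial of degree $2m_1$ in $x$ and $2m_2$ in $y$. Substitute $x=\tan(\varphi/2)$ and $y=\tan(\psi/2)$, and put

$$h=\frac{H(x,y)}{(1+x^2)^{m_1}(1+y^2)^{m_2}}.$$

This is a trigonometric polynomial of degrees at most $(m_1,m_2)$, so $h\in\mathcal V$. A factor of $H$ vanishes exactly when $\eta=\chi(\zeta)$, where $\chi(t)=(1-t)/(1+t)$. The complex curve $H=0$ is thus parameterized by

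$$\gamma(t)=\bigl(t^{2m_2},\ \chi(t)^{2m_1}\bigr),\qquad t\ne-1.$$

*Step 1: real points with nonreal parameters.* For $t=\rho e^{i\vartheta}$ with $0<\vartheta<\pi$,

$$\chi(t)=\frac{1-\rho^2-2i\rho\sin\vartheta}{|1+t|^2}.$$

As $\rho$ runs from $0$ to $\infty$, the argument of $\chi(t)$ decreases from $0$ to $-\pi$. Hence, for $0<j<2m_2$ and $0<k<2m_1$, there is a point $t_{jk}$ with

$$\arg t_{jk}=\frac{j\pi}{2m_2},\qquad\arg\chi(t_{jk})=-\frac{k\pi}{2m_1}.$$

The point $\gamma(t_{jk})=\gamma(\overline{t_{jk}})$ is real, and its coordinates have the signs $(-1)^j$ and $(-1)^k$.

The value $\gamma(t)$ determines $|t|$ and $|\chi(t)|$, and these determine $\operatorname{Re}t$. So $\gamma(t)$ determines $t$ up to conjugation. In particular, the points $\gamma(t_{jk})$ are distinct. Let $Z$ consist of the frequencies of those points for which $j$ or $k$ is odd. Then

$$|Z|=(2m_1-1)(2m_2-1)-(m_1-1)(m_2-1)=3m_1m_2-m_1-m_2.$$

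*Step 2: property (T1).* Fix $t=t_{jk}$. Exactly two factors of $H$ vanish at $\gamma(t)$, and they are complex conjugates. Use real local coordinates $u_1,u_2$, defined by $\zeta=te^{u_1}$ and $\eta=\chi(t)e^{u_2}$. Then $H$ is a nonvanishing smooth real function times $|F|^2$, where $F=1-\zeta-\eta-\zeta\eta$. At $u=0$,

$$\partial_1F=-\frac{2t}{1+t},\qquad\partial_2F=-(1-t),\qquad\frac{\partial_2F}{\partial_1F}=\frac{t^{-1}-t}{2}.$$

The ratio has negative imaginary part, so $F:\mathbb R^2\to\mathbb C$ has an invertible derivative. Thus $\gamma(t)$ is a double zero of $H$ with a definite Hessian.

If $x<0$ or $y<0$, then all roots $\zeta$ or all roots $\eta$ are nonreal. The factors of $H$ then come in conjugate pairs, so $H\ge0$. The Hessian is therefore positive definite at every point of $Z$.

*Step 3: property (T2).* Let $q\ge0$ in $\mathcal V$ vanish on $Z$. Then $Q=(1+x^2)^{m_1'}(1+y^2)^{m_2'}q$ is a nonnegative polynomial of degrees at most $(2m_1',2m_2')$, and its real zeros are double zeros. The polynomial

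$$(1+t)^{4m_1m_2'}\,Q(\gamma(t))$$

has degree at most $4(m_2m_1'+m_1m_2')$. It has a double root at $t_{jk}$ and at $\overline{t_{jk}}$ for every point of $Z$. This gives at least $4|Z|$ roots, and (8) says exactly that $|Z|>m_2m_1'+m_1m_2'$. Hence $Q\circ\gamma\equiv0$.

For real $t$, the point $\gamma(t)$ is now a real zero of $Q$, so $Q_y(\gamma(t))=0$. This is a rational identity, so it holds for complex $t$ too.

The function $\chi^{2m_1}$ is injective near $t=0$. For small $x\ne0$, the $2m_2$ solutions of $t^{2m_2}=x$ therefore give $2m_2$ distinct double roots of $Q(x,\cdot)$. Condition (8) implies $2m_2'<4m_2$, so $Q(x,\cdot)\equiv0$ for all these $x$. Hence $q=0$. ∎

## Appendix B. Theorem 2 for the 3×3 Array

Take $m_i=m_i'=2$ in the construction of Lemma 3. The set $Z$ has eight points, one too few for Step 3. Add the frequency $\omega_0=(\varphi_0,\psi_0)$ that corresponds to $t_{22}$. The root count becomes $36>32$, and the rest of Step 3 is unchanged. So $Z\cup\{\omega_0\}$ satisfies (T2).

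The point $\omega_0$ is a double zero of $h$, but it need not be a local minimum. We compensate by placing a single heavy atom there.

*Step 1: a test function for the heavy atom.* By counting dimensions, some nonzero real trigonometric polynomial $f$ of degrees at most $(1,1)$ vanishes on $Z$. Property (T2), applied to $f^2$, gives $f(\omega_0)\ne0$. Put

$$g=\bigl(f\sin(\varphi-\varphi_0),\ f\sin(\psi-\psi_0)\bigr)\in\mathcal V^2.$$

This map vanishes on $Z\cup\{\omega_0\}$ and has an invertible derivative at $\omega_0$. For some $B>0$ we therefore have

$$h\ge-B\|g\|^2\ \text{ near }\omega_0,\qquad\|g\|^2\le Bh\ \text{ near }Z.$$

*Step 2: a quadratic lower bound.* Set $\bar C=36B^2A(\omega_0)+\sum_{\omega\in Z}A(\omega)$, which is admissible. For $K\ge9$, keep one atom at $\omega_0$ and split the others arbitrarily.

Consider nearby parameters with covariance $X$. The heavy atom has amplitude $a_0'\ge18B^2$, and the other amplitudes sum to at most $9$. Let $\tau=\sum_{k\ne0}a_k'h(\omega_k')\ge0$. Since $a_0'g(\omega_0')=g[X]-\sum_{k\ne0}a_k'g(\omega_k')$, the Cauchy–Schwarz inequality gives

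$$(a_0')^2\|g(\omega_0')\|^2\le2\|g[X]\|^2+18B\tau.$$

Consequently,

$$h[X]\ge\tau-\frac{2\|g[X]\|^2+18B\tau}{18B}=-\frac{\|g[X]\|^2}{9B}\ge-B'\|X-\bar C\|_{\bar C}^2.$$

The last step uses $g[\bar C]=0$, and the constant $B'$ does not depend on $K$.

*Step 3: the true covariance.* Define $\Gamma\in\mathcal H$ by $\langle\Gamma,\cdot\rangle_{\bar C}=h[\cdot]$, and put $C=\bar C-\varepsilon\Gamma$. Choose $\varepsilon>0$ so small that $C$ is admissible, $C\succeq\frac34\bar C$, and $\varepsilon B'\le\frac1{10}$. Then $p=\varepsilon h$, and (7) gives

$$\mathrm{NLL}(X)-\mathrm{NLL}(\bar C)\ge\tfrac1{10}\|X-\bar C\|_{\bar C}^2 \tag{9}$$

for all nearby parameters. This proves local minimality with $r=9$. Since $C\ne\bar C$, the remaining claims hold for this one array after adjusting $c$ and $\kappa$. ∎

## Appendix C. Proof of Theorem 3

Let $J$ be the Jacobian of (1). At a stationary point, the Hessian of $L$ is

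$$\nabla^2L[\delta,\delta']=\nabla^2\mathrm{NLL}[J\delta,J\delta']+\sum_ka_k\,\delta\omega_k^T\,\nabla^2p(\omega_k)\,\delta\omega_k'. \tag{10}$$

The polynomial $p$ has degree at most $n-1$ in $\varphi$ and at most one in $\psi$. Call $\varphi_0$ a *double line* of $p$ if both $p(\varphi_0,\cdot)$ and $p_\varphi(\varphi_0,\cdot)$ vanish identically.

*Step 1: two frequencies on one line make it a double line.* Suppose that two atoms have the frequencies $(\varphi_0,\psi_1)$ and $(\varphi_0,\psi_2)$, with $\psi_1\ne\psi_2$. A nonzero trigonometric polynomial of degree at most one has at most two zeros, counted with multiplicity. Hence $p(\varphi_0,\cdot)\equiv0$.

The atoms $A(\varphi_0,\psi)$ span a space of dimension three. So some nonzero direction $\delta$ in the four coordinates $a_1,a_2,\psi_1,\psi_2$ has $J\delta=0$. The two atoms are linearly independent, so we may assume $\delta\psi_1\ne0$.

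Since $p_{\psi\psi}(\varphi_0,\cdot)\equiv0$, formula (10) gives $\nabla^2L[\delta,\delta]=0$. The Hessian is semidefinite, so $\nabla^2L[\delta,\delta']=0$ for all $\delta'$. Let $\delta'$ move only the $\varphi$ coordinate of the first atom. This gives $p_{\varphi\psi}(\varphi_0,\psi_1)=0$. Now $p_\varphi(\varphi_0,\cdot)$ has a double zero at $\psi_1$ and a zero at $\psi_2$, so it vanishes identically.

*Step 2: removing the double lines.* Suppose that $p\not\equiv0$. Repeated division gives

$$p=\tilde p\,\prod_{j=1}^{\nu}\bigl(1-\cos(\varphi-\varphi_j)\bigr),$$

where $\tilde p$ has no double line and has degree at most $m=n-1-\nu$ in $\varphi$. Let $Z'$ be the set of atom frequencies that lie off the lines $\varphi=\varphi_j$. They are double zeros of $\tilde p$, and by Step 1 they have distinct $\varphi$ coordinates.

Write $z=e^{i\varphi}$ and $w=e^{i\psi}$. It suffices to find a nonzero $f=f_0(z)+f_1(z)w$, with $\deg f_i\le m$, that vanishes on $Z'$. Then $f\prod_j(z-e^{i\varphi_j})$ has its exponents in $\Omega$ and vanishes at every atom, which contradicts $\hat C\succ0$.

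*Step 3: construction of $f$.* Write $\tilde p=u_0(\varphi)+\operatorname{Re}(u_1(\varphi)w)$, with $u_0$ real, and consider

$$\Delta(\varphi)=u_0^2-|u_1|^2=\tilde p(\varphi,\psi)\,\tilde p(\varphi,\psi+\pi)-\tilde p_\psi(\varphi,\psi)^2.$$

This polynomial has degree at most $2m$. The second expression shows that every point of $Z'$ gives a double zero of $\Delta$. If $\Delta\not\equiv0$, then $|Z'|\le2m$. Since $f$ has $2m+2$ coefficients, it exists.

If $\Delta\equiv0$, write $2z^mw\tilde p=b_0+2b_1w+b_2w^2$. The $b_i$ are nonzero polynomials in $z$ of degree at most $2m$, and $b_1^2=b_0b_2$. Write $b_1/b_2=f_0/f_1$ in lowest terms. Then $b_0=b_2f_0^2/f_1^2$, so $b_2=bf_1^2$ for a polynomial $b$, and

$$2z^mw\,\tilde p=b(z)\,\bigl(f_0(z)+f_1(z)w\bigr)^2.$$

Comparing degrees gives $\deg f_i\le m$. If $f=f_0+f_1w$ were nonzero at a point of $Z'$, then $b$ would have a double root there, and $\tilde p$ would have a double line. So $f$ vanishes on $Z'$.

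We conclude that $p\equiv0$. In the population setting, (3) then gives $\hat C=C$. ∎

## Appendix D. Proof of Theorem 4

*Part (a).* We follow the argument of [14]. Let $\theta^*$ be the local minimum, and put $e(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*)$. This function is real analytic near $\theta^*$. The Łojasiewicz gradient inequality (see [14]) therefore gives $c_1>0$ and $\nu\in(0,1)$ with $|e|^\nu\le c_1\|\nabla\mathcal L\|$ near $\theta^*$.

Choose a closed ball around $\theta^*$ on which this inequality and (9) both hold. For arrays other than $3\times3$, inequality (9) follows from Lemma 2. Since $\nabla\mathcal L(\theta^*)=0$, there is a smaller ball from which every trial step stays in the larger one.

For an iterate $\theta_j$ in the smaller ball, write $e_j=e(\theta_j)$. The line search gives

$$e_j-e_{j+1}\ge c_2\,\|\nabla\mathcal L(\theta_j)\|\,\|\theta_{j+1}-\theta_j\|$$

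for a constant $c_2>0$. If $e_j=0$, the gradient vanishes and the iteration stops. Otherwise, concavity of $e\mapsto e^{1-\nu}$ gives

$$e_j^{1-\nu}-e_{j+1}^{1-\nu}\ge(1-\nu)\,\frac{c_2}{c_1}\,\|\theta_{j+1}-\theta_j\|.$$

The path length is thus at most a constant times $e_0^{1-\nu}$. Iterates that start close enough to $\theta^*$ never leave the smaller ball.

The gradient is Lipschitz on the larger ball, so the accepted steps $\eta$ are bounded below. Summing the decreases shows that $\nabla\mathcal L(\theta_j)\to0$. Hence $e_j\to0$, and by (9) the covariances converge to $\bar C$.

*Part (b).* Let $p$ be the population residual polynomial at $\bar C$. Let $U$ be a union of disjoint closed discs, centered at the $r$ frequencies, on which $\nabla^2p\succ0$. Then $p\ge0$ on $U$ and $p>0$ on its boundary. Let $\mathcal M_U$ be the closed cone generated by the atoms with frequencies in $U$. Let $\mathcal B$ be a closed ball of positive definite matrices around $\bar C$ on which (7) holds. By (7), $\bar C$ is the unique minimizer of the population NLL on the compact set $\mathcal M_U\cap\mathcal B$.

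Let $\bar C_S$ minimize the NLL for $S$ on the same set, and let $p_S$ be its residual polynomial. By compactness and uniqueness, $\bar C_S\to\bar C$ as $S\to C$, and hence $p_S\to p$ with all derivatives. For $S$ close to $C$, it follows that $\bar C_S$ is interior to $\mathcal B$ and $S\succeq\frac34\bar C_S$. Also, $p_S$ is strictly convex on each disc and positive on its boundary.

Adding a small atom in $U$, or rescaling $\bar C_S$ slightly, cannot lower the NLL. Hence $p_S\ge0$ on $U$ and $p_S[\bar C_S]=0$. The frequencies of a decomposition of $\bar C_S$ over $U$ are therefore zeros of $p_S$. They lie in the interior of $U$, and each disc contains at most one. Splitting atoms and applying Lemma 2 proves (b).

*Part (c).* Start from the $4\times3$ array and its covariances $C$ and $\bar C$. The steering vector of the linear array at $\varphi$ equals the planar steering vector at $(\varphi,G\varphi)$. For $G\ge7$, the two arrays have the same space $\mathcal H$, of dimension $35$.

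The closed curve $\mathcal X_G=\{(\varphi,G\varphi):\varphi\in\mathbb T\}$ passes within $2\pi/G$ of every point of $\mathbb T^2$. The matrix $C$ is interior to a cone generated by finitely many planar atoms, and it stays interior when these atoms move slightly. So $C$ is admissible for the linear array when $G$ is large.

Repeat the proof of (b) with $S=C$ and with $U\cap\mathcal X_G$ in place of $U$. The corresponding cone lies in $\mathcal M_U$ and contains points that tend to $\bar C$ as $G\to\infty$. Its minimizer $\bar C_G$ therefore tends to $\bar C$, and it differs from $C$ for large $G$.

As before, the residual polynomial is nonnegative on $U\cap\mathcal X_G$. It vanishes at the frequencies of $\bar C_G$, which lie in the interior of $U$. At most $35$ atoms are needed, so Lemma 2 gives a spurious local minimum for every $K\ge35$. ∎
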